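# Sparse Activation Saves Only Polylogarithmic Factors on Smooth Targets: Densification and a Sharp Trade-off with Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a ReLU network gains from having many neurons, few of which are active on each input. For Gaussian inputs and smooth targets, we prove that at polynomial width the gain is at most polylogarithmic. Take any one-hidden-layer network with $m$ neurons in dimension $d$, with $K$ active on average. At any fixed accuracy, it can be converted into a network with $K\,\mathrm{polylog}(md)$ neurons in total that does as well on all smooth targets. The conversion uses no data and assumes nothing about the weights or the training algorithm. It extends to any depth under Lipschitz and margin conditions.

We then determine the trade-off between width and activity. For every width $m\ge d^k$, approximating a random polynomial of degree $k\ge2$ takes $\widetilde\Theta\big(d^{k-1}/\min\{\log m,\sqrt d\}^k\big)$ active neurons.

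Finally, we compute the learning curve of the bias-generalized neural tangent kernel on the sphere. Activating a fraction $p$ of the neurons multiplies the sample complexity by $1/p$, up to logarithmic factors.

## 1 Introduction

There are two common ways to make a large network cheap to run. Pruning removes parameters once and for all [16, 11]. Sparse activation keeps every neuron, but each input uses only a few of them. The second kind of sparsity appears spontaneously in trained transformers [18] and underlies mixture-of-experts models. It looks much more powerful than pruning, because a network can store $m$ neurons and pay for only $K\ll m$.

A line of theoretical work induces sparse activation by giving each neuron a large bias $B$. About $me^{-B^2/2}$ neurons then fire on each input, and suitable data structures make a gradient step sublinear in $m$ [25, 1]. Yang, Jiang, Zhang, Liang and Wang [28] analyzed this method through a *bias-generalized* neural tangent kernel (NTK). They obtained the same convergence guarantee as for dense networks, and a generalization bound whose worst case does not deteriorate with $B$. This suggests that sparse activation gives a polynomial speedup at no cost.

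Two questions remain. First, the speedup is measured against a dense network of the same width. **How much is saved against the smallest dense network with the same test error?** Second, equal worst-case bounds do not imply equal test errors. **How many samples does sparsity cost?** We answer both questions in standard high-dimensional models.

1. **Densification.** Theorem 3.1 converts any sparsely activated one-hidden-layer network into a narrow one that is as accurate on every smooth target. The new width exceeds the old number of *active* neurons by a factor polylogarithmic in the width and the dimension. The weights are arbitrary, so the theorem covers feature learning as well as the NTK regime. Theorem 3.3 treats deep networks.

2. **The trade-off between width and activity.** Theorem 3.5 determines, up to powers of $\log d$, how many active neurons a random polynomial of degree $k$ requires. Extra width saves a factor $(\log m)^k$ until $\log m$ reaches $\sqrt d$, and nothing after that. It follows that the densification theorem is tight up to powers of $\log d$.

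3. **The statistical cost of a large bias.** Theorem 3.6 gives the asymptotically exact test error of the bias-generalized NTK. With a fraction $p$ of active neurons, the degree-$k$ part of the target is learned at sample size $2d^k/(pB^{2k})$.

Table 1 compares these results with earlier ones.

| Model | Inputs | Active neurons | Samples |
|---|---|---|---|
| Dense, linearized [12] | sphere | $d^{k-1+o(1)}$ | $d^{k+o(1)}$ |
| Large bias [25, 28] | bounded | $m^{1-\Omega(1)}$, no lower bound | upper bound only |
| Any weights (this work) | Gaussian | $\widetilde\Theta\big(d^{k-1}/\min\{\log m,\sqrt d\}^k\big)$ | – |
| Bias-generalized NTK (this work) | sphere | – | $\Theta\big(d^k/(pB^{2k})\big)$ |

*Table 1: Resources needed for a generic target of degree $k$.*

**Scope.** Some assumption on the inputs is necessary. Suppose the inputs are $m$ well-separated points of a sphere. One neuron per point fits any labels with a single active neuron, while most labelings require width $\widetilde\Omega(m/d)$ by parameter counting. Our results show that at polynomial width, polynomial savings in one hidden layer must come from non-Gaussian structure in the inputs or from the high-degree part of the target. We do not know whether the extra conditions for deep networks can be removed.

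### 1.1 Related Works

**Limits of sparse computation.** Uchizawa and Takimoto [27] prove size lower bounds for threshold circuits in which few gates fire. Jelassi et al. [14] show that adding experts helps memorization more than certain reasoning tasks. Closest in spirit, Boix-Adserà [7] contrasts Gaussian inputs, on which some dense layers resist approximation by sparse mixtures of experts, with structured inputs. These lower bounds concern particular targets. We know of no earlier conversion that works for every smooth target with arbitrary weights. Baykal et al. [6] give positive approximation results for hashing-based sparse models.

**Generalization of sparsely activated networks.** Muthukumar and Sulam [22], Awasthi et al. [2] and Li et al. [17] prove generalization bounds in terms of sparsity and weight norms. A tension between sparse coding and generalization has been studied in neuroscience [3], and Chun and Lee [9] study sparse Gaussian process kernels. Theorem 3.6 uses the observation that the high-degree part of a kernel acts as a ridge penalty [19, 12].

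**Techniques.** Random restrictions are a classical way to simplify threshold gates [8], and Gaussian restrictions appear in [15]. Isolating low degrees by combining noise operators is also classical; see [10]. We use Maurey's sampling argument [24, 4] and a counting argument in the style of Maiorov [21]. The scale $\log m\approx\sqrt d$ is familiar from Nazarov's work on Gaussian perimeter [23].

## 2 Preliminaries

**Notations.** Let $\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$ and $\|\cdot\|_2$ for the Euclidean or spectral norm. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. The symbol $\widetilde\Theta$ hides powers of $\log d$ only.

Let $\mathcal H_i$ be the span of the Hermite polynomials of total degree $i$, with orthogonal projection $P_i$. Put $P_{>k}=\sum_{i>k}P_i$. For $|t|\le1$ and $z\in\mathbb R^d$, define
$$f_{t,z}(x)=f\big(tx+\sqrt{1-t^2}\,z\big).$$
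The Ornstein–Uhlenbeck operator $U_tf=\mathbb E_{z\sim\gamma}f_{t,z}$ equals $\sum_it^iP_if$.

### 2.1 Problem Formulation

Unless stated otherwise, a network of width $m$ is a function
$$f(x)=\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle-b_r),\qquad \sigma(y)=\max\{y,0\},$$
with unrestricted real parameters. Its **activity** is the expected number of active neurons,
$$\mathrm{act}(f)=\sum_{r=1}^m\mathbb P_{x\sim\gamma}\big[\langle w_r,x\rangle>b_r\big].$$
This is the number of neurons evaluated by an ideal implementation that finds the active ones at no cost. Other Gaussian input laws, such as $\mathcal N(0,I_d/d)$, reduce to $\gamma$ by an affine change of variables.

We measure the smoothness of a target $F$ by $\|P_{>k}F\|$. This vanishes for polynomials of degree at most $k$. In general,
$$\|P_{>k}F\|^2\le \frac{\mathbb E\|\nabla F\|_2^2}{k+1}.\tag{1}$$

## 3 Main Theory

### 3.1 Densification

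#### 3.1.1 Results

**Theorem 3.1 (Densification).** *Let $k\ge1$ be an integer, $\varepsilon\in(0,1/2]$ and $K\ge1$. Let $f$ be a network of width $m$ and activity at most $K$. Put*
$$\ell=k\log(2kKd/\varepsilon),\qquad \Lambda=\min\{\log m,\sqrt{d\ell}\}+\ell .$$
*There are a network $g$ of width at most $\varepsilon^{-2}K\,(C\Lambda\ell)^k$ and a set $\Omega$ with $\gamma(\Omega)\ge1-\varepsilon^2$ such that*
$$\|(g-F)\mathbf 1_\Omega\|\le\|f-F\|+\|P_{>k}F\|+\varepsilon\|f\|\qquad\text{for every }F\in L^2(\gamma).\tag{2}$$
*Here $C$ is an absolute constant.*

The network $g$ is produced by an explicit randomized procedure that reads only the parameters of $f$. Each weight vector of $g$ is a multiple of a weight vector of $f$. For bounded targets, clipping the output removes the exceptional set.

**Corollary 3.2.** *Let $f$, $K$ and $\varepsilon$ be as above. There is a network of width at most $C_\varepsilon K(\log 2md)^{2\lceil\varepsilon^{-2}\rceil}$ whose clipping $\bar g$ to $[-1,1]$ satisfies*
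$$\|\bar g-F\|\le(1+\varepsilon)\|f-F\|+4\varepsilon$$
*for every $1$-Lipschitz $F:\mathbb R^d\to[-1,1]$.*

Now consider a feedforward ReLU network of any depth whose output is a linear combination of its hidden neurons. Let $h_r(x)$ be the preactivation of neuron $r$, as a function of the input.

**Theorem 3.3 (Any depth).** *Suppose that $f$ has $m$ hidden neurons and that each $h_r$ is $L$-Lipschitz. For $0<\tau\le L$, put $K_\tau=\sum_r\mathbb P[h_r(x)>-\tau]$. For all $k\ge1$ and $\varepsilon\in(0,1/2]$, conclusion (2) holds with $\gamma(\Omega)\ge1-\varepsilon^2$ for a network $g$ of no greater depth with at most*
$$\varepsilon^{-2}K_\tau\Big(C\,\frac{L^2}{\tau^2}\,k\log\frac{2kmL}{\varepsilon\tau}\Big)^k$$
*hidden neurons.*

**Remark 3.4.** The proof of Theorem 3.1 uses only that a unit outputs zero outside a halfspace. It therefore applies to square-integrable layers $\sum_r\mathbf 1[\langle w_r,x\rangle>b_r]E_r(x)$. The experts $E_r$ may come from any class closed under scaling and affine changes of the input. Examples are squared ReLU, ReLU-gated linear units, and mixtures of experts with threshold routing.

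#### 3.1.2 Key Ideas in the Proof of Theorem 3.1

Sampling individual neurons does not work, since a network with arbitrary weights may rely on huge cancellations. We sample whole copies $f_{t,z}$ of the network. When $x$ and $z$ are Gaussian, so is $tx+\sqrt{1-t^2}z$. A random copy therefore has mean square $\|f\|^2$, whatever the weights are.

If $|t|\le s\approx(\Lambda\ell)^{-1/2}$, then $z$ nearly determines which neurons fire. After deleting all but $O(K)$ neurons on average, the copy is unchanged on all but a tiny fraction of inputs.

The average of such copies is $U_tf$, which shrinks degree $i$ by $t^i$. We undo the shrinkage for $i\le k$ by extrapolating from $t\in[-s,s]$ to $t=1$. With Chebyshev nodes, no higher degree is amplified. The extrapolation weights have total size at most $(2/s)^k$, so about $(2/s)^{2k}/\varepsilon^2$ copies suffice. The full proof is in Appendix A.

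### 3.2 The Trade-off between Width and Activity

#### 3.2.1 Results

Let $K^*(F,m,\varepsilon)$ be the infimum of $\mathrm{act}(f)$ over networks of width at most $m$ with $\|f-F\|\le\varepsilon$.

**Theorem 3.5 (Sharp trade-off).** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Let $F$ be uniform on the unit sphere of $\mathcal H_k$. With probability tending to one as $d\to\infty$, simultaneously for all $m\ge d^k$,*
$$\frac{c}{(\log d)^{3k/2+1}}\;\le\;K^*(F,m,\varepsilon)\cdot\frac{\min\{\log m,\sqrt d\}^k}{d^{k-1}}\;\le\;C(\log d)^{4k}.$$
*The constants $c,C>0$ depend only on $k$ and $\varepsilon$. If $\log m\le d^{1/4}$, the upper bound holds without the factor $(\log d)^{4k}$.*

There are three regimes.

- At polynomial width, $\widetilde\Theta(d^{k-1})$ neurons must be active. This is the exponent already attained on the sphere by dense linearized networks [12].
- At width $\exp(d^a)$ with $0<a\le1/2$, the optimal activity is $\widetilde\Theta(d^{k-1-ak})$.
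- No width reduces the activity below $\widetilde\Theta(d^{k/2-1})$.

Lemma B.1 shows that the same target requires total width $\Omega(d^{k-1}/\log d)$, even if an exceptional set is allowed. Hence the factor $\Lambda^k$ in Theorem 3.1 is necessary up to powers of $\log d$.

#### 3.2.2 Key Ideas in the Proof of Theorem 3.5

Counting parameters directly gives no lower bound, because $m$ may be arbitrarily large. We densify first and then count.

For the upper bound, consider $e_\xi(x)=\exp(\langle\xi,x\rangle-\|\xi\|_2^2/2)$. This function is a mixture of neurons with biases near $\|\xi\|_2$. Its cost in activity is bounded, while its degree-$k$ part grows like $\|\xi\|_2^k$. Width $m$ allows $\|\xi\|_2^2\approx\log m$. The other degrees can be cancelled as long as independent copies of $\xi$ have bounded inner products, which holds up to $\|\xi\|_2^2\approx\sqrt d$. The full proof is in Appendix B.

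### 3.3 Generalization of the Bias-Generalized NTK

#### 3.3.1 Results

To match the normalization of [28], we now take inputs uniform on the unit sphere $S^{d-1}$, with $\|\cdot\|$ the corresponding $L^2$ norm. Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $|y_i|\le1$. Decompose $F(x)=\mathbb E[y\mid x]$ into spherical harmonics as $F=\sum_kF_k$. The bias-generalized NTK is
$$\mathsf k(\langle x,x'\rangle)=(1+\langle x,x'\rangle)\,\mathbb P_{w\sim\gamma}\big[\langle w,x\rangle\ge B,\ \langle w,x'\rangle\ge B\big].$$
Let $H^\infty$ be its Gram matrix and put
$$\hat f(x)=\sum_i\big((H^\infty)^{-1}y\big)_i\,\mathsf k(\langle x,x_i\rangle).$$
This is the infinite-width predictor reached by gradient descent from symmetric initialization. The fraction of active neurons is $p=\bar\Phi(B)$.

**Theorem 3.6 (Learning curve).** *Fix $J\ge1$, and let $d\to\infty$ with $n\le d^J$ and $d^{-J}\le p\le d^{-1/J}$. Put $n_k=2d^k/(pB^{2k})$. Then*
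$$\Big\|\hat f-\sum_{k\ge0}\frac n{n+n_k}F_k\Big\|\to0\quad\text{in probability.}$$
*Consequently,*
$$\|\hat f-F\|^2=\sum_{k\ge0}\Big(\frac{n_k}{n+n_k}\Big)^2\|F_k\|^2+o_{\mathbb P}(1).$$

The dense kernel learns degree $k$ from $d^{k+o(1)}$ samples [12]. Thus the factor $p$ saved on each example is lost again in the number of examples, up to logarithms.

The largest bias allowed in [28, Theorem 3.1] is $B=\sqrt{0.5\log m}$. At that bias, the width condition of that theorem gives $m\gtrsim n^8$, so $p\le m^{-1/4}\lesssim n^{-2}$. When $n$ and $m$ grow polynomially with $d$, Theorem 3.6 then gives $\|\hat f\|\to0$. The kernel fits the training set but does not learn even a constant. This is consistent with [28], whose worst-case generalization bound is of constant order.

#### 3.3.2 Key Ideas in the Proof of Theorem 3.6

Each input activates a fraction $p$ of the neurons, while two typical inputs share only a fraction about $p^2$. The Gram matrix is therefore close to a low-degree kernel of size about $p^2$, plus a ridge $2p$. This ridge is so large that the estimator concentrates around its population version. The full proof is in Appendix C.

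## References

[1] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: fast neural network training via weight-data correlation preprocessing. NeurIPS 2023.

[2] P. Awasthi, N. Dikkala, P. Kamath, R. Meka. Learning neural networks with sparse activations. COLT 2024.

[3] O. Barak, M. Rigotti, S. Fusi. The sparseness of mixed selectivity neurons controls the generalization–discrimination trade-off. J. Neuroscience, 2013.

[4] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[5] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[6] C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian, X. Wang. A theoretical view on sparsely activated networks. NeurIPS 2022.

[7] E. Boix-Adserà. Secret mixtures of experts inside your LLM. Preprint, 2025.

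[8] R. Chen, R. Santhanam, S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. CCC 2016.

[9] C. Chun, D. Lee. Sparsity-depth tradeoff in infinitely wide deep neural networks. arXiv:2305.10550.

[10] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields, 2020.

[11] J. Frankle, M. Carbin. The lottery ticket hypothesis. ICLR 2019.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[14] S. Jelassi et al. Mixture of parrots: experts improve memorization more than reasoning. ICLR 2025.

[15] Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC 2022.

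[16] Y. LeCun, J. Denker, S. Solla. Optimal brain damage. NeurIPS 1989.

[17] X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130.

[18] Z. Li et al. The lazy neuron phenomenon: on emergence of activation sparsity in transformers. ICLR 2023.

[19] T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. Ann. Statist., 2020.

[20] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[21] V. Maiorov. On best approximation by ridge functions. J. Approx. Theory, 1999.

[22] R. Muthukumar, J. Sulam. Sparsity-aware generalization theory for deep neural networks. COLT 2023.

[23] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.

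[24] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[25] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021.

[26] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[27] K. Uchizawa, E. Takimoto. Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. Theoret. Comput. Sci., 2008.

[28] H. Yang, Z. Jiang, R. Zhang, Y. Liang, Z. Wang. Neural networks with sparse activation induced by large bias: tighter analysis with bias-generalized NTK. arXiv:2301.00327.

## Appendix A: Densification

The standard facts used in the proofs are collected in Appendix D.

### A.1 Extrapolating the noise operator

**Lemma A.1.** *For $k\ge1$ and $s\in(0,1)$, there are $t_0,\dots,t_k\in[-s,s]$ and reals $c_0,\dots,c_k$ with $\sum_l|c_l|\le(2/s)^k$ and the following property. The numbers $\theta_i=\sum_lc_lt_l^i$ equal $1$ for $i\le k$ and lie in $[0,1]$ for every $i$.*

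*Proof.* Let $y_l=\cos(l\pi/k)$ and $t_l=sy_l$, and take the Lagrange weights
$$c_l=\prod_{a\ne l}\frac{1/s-y_a}{y_l-y_a}.$$
Then $\sum_lc_lR(y_l)=R(1/s)$ for every polynomial $R$ of degree at most $k$. This gives $\theta_i=1$ for $i\le k$.

Let $\mathcal T_j$ be the Chebyshev polynomials. The sign of $c_l$ is $(-1)^l=\mathcal T_k(y_l)$, so
$$\sum_l|c_l|=\mathcal T_k(1/s)\le(2/s)^k.$$

Expanding a power of the cosine gives $y^i=\sum_j\alpha_j\mathcal T_j(y)$ with all $\alpha_j\ge0$. On the nodes $y_l$ we have $\mathcal T_j=\mathcal T_{j'}$, where $j'\le\min\{j,k\}$ is the distance from $j$ to $2k\mathbb Z$. Since $0\le\mathcal T_{j'}(1/s)\le\mathcal T_j(1/s)$,
$$0\le\theta_i=s^i\sum_j\alpha_j\mathcal T_{j'}(1/s)\le s^i\sum_j\alpha_j\mathcal T_j(1/s)=1.\qquad\square$$

### A.2 Averaging pruned copies

The function $f_{t,z}$ is a network with the same architecture as $f$, since the affine map can be absorbed into the weights and biases.

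Call $f$ **$(s,M,\eta)$-prunable** if, for each $|t|\le s$, we can choose a set of kept neurons depending only on $(t,z)$ such that, for independent $x,z\sim\gamma$:

- the expected number of kept neurons is at most $M$;
- with probability at least $1-\eta$, every neuron of $f_{t,z}$ that is active at $x$ is kept.

On the latter event, deleting the other neurons does not change $f_{t,z}(x)$. For deep networks this follows by induction over the layers.

**Lemma A.2.** *Let $f$ be $(s,M,\eta)$-prunable, where $s\in(0,1)$, and put $N=\lceil4\varepsilon^{-2}(2/s)^{2k}\rceil$. If $4N\eta\le\varepsilon^2$, then (2) holds with $\gamma(\Omega)\ge1-\varepsilon^2$ for a network $g$ of no greater depth with at most $4NM$ neurons.*

*Proof.* Take $t_l,c_l$ from Lemma A.1, and put
$$A=\sum_l|c_l|,\qquad Q=\sum_lc_lU_{t_l}=\sum_i\theta_iP_i.$$
For every $F$,
$$\|Qf-F\|\le\|Q(f-F)\|+\|(I-Q)F\|\le\|f-F\|+\|P_{>k}F\|.\tag{3}$$

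Independently draw indices $l_1,\dots,l_N$ with probabilities $|c_l|/A$, and vectors $z_1,\dots,z_N\sim\gamma$. Set
$$\tilde g=\frac AN\sum_{a=1}^N\mathrm{sign}(c_{l_a})\,f_{t_{l_a},z_a}.$$
Then $\mathbb E\tilde g=Qf$. Since $\mathbb E_z\|f_{t,z}\|^2=\|f\|^2$ for each $t$,
$$\mathbb E\|\tilde g-Qf\|^2\le A^2\|f\|^2/N\le\varepsilon^2\|f\|^2/4.$$

Obtain $g$ from $\tilde g$ by pruning each copy, and let $\Omega=\{g=\tilde g\}$. The expected size of $g$ is at most $NM$, and $\mathbb E\gamma(\Omega^c)\le N\eta$. Apply Markov's inequality three times. With probability at least $1/4$, the network $g$ has at most $4NM$ neurons, $\gamma(\Omega^c)\le\varepsilon^2$, and $\|\tilde g-Qf\|\le\varepsilon\|f\|$. Together with (3), this proves (2). $\square$

### A.3 Every one-hidden-layer network is prunable

**Lemma A.3.** *Let $f$ have width $m$ and activity at most $K$, where $K\ge1$. For $u\ge1$, define $\beta,s>0$ by*
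$$\beta^2=\min\{2\log m,\,4\sqrt{du}\}+3u,\qquad s^2=\frac1{8\beta^2u}.$$
*Then $f$ is $(s,8K,4Ke^{-u})$-prunable.*

*Proof.* A neuron with $w_r=0$ is either always active or never active, and we keep it only in the first case. Rescale every other neuron so that $\|w_r\|_2=1$. It then contributes $\bar\Phi(b_r)$ to the activity. Fix $|t|\le s$ and put $\rho=\sqrt{1-t^2}$. Keep neuron $r$ exactly when
$$b_r\le\beta\qquad\text{and}\qquad\rho\langle w_r,z\rangle>b_r-1/\beta.$$

*Number of kept neurons.* If $b_r\le1$, the probability of keeping $r$ is at most $1\le8\bar\Phi(b_r)$. If $1<b_r\le\beta$, it is at most $\bar\Phi(b_r-1/\beta)$. By Fact D.1, the derivative of $-\log\bar\Phi$ is at most $1+\beta$ on $[0,\beta]$. Hence
$$\bar\Phi(b_r-1/\beta)\le e^{(1+\beta)/\beta}\,\bar\Phi(b_r)\le8\bar\Phi(b_r).$$
Summing over $r$ gives at most $8K$.

*Deleted neurons with $b_r\le\beta$.* Let $y=tx+\rho z\sim\gamma$, and put $Y=\langle w_r,y\rangle$ and $X=\langle w_r,x\rangle$. We can write $X=tY+\rho X'$, where $X'$ is standard Gaussian and independent of $Y$.

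If $r$ is deleted and active, then $Y>b_r$ and $tX>1/\beta$. If also $Y\le2\beta$, then $t^2Y\le1/(2\beta)$, and therefore $t\rho X'>1/(2\beta)$. The probability that $r$ is deleted and active is thus at most
$$\bar\Phi(b_r)\,e^{-1/(8\beta^2s^2)}+\bar\Phi(2\beta)\le2e^{-u}\,\bar\Phi(b_r).$$
Here we used $\bar\Phi(2\beta)\le e^{-3\beta^2/2}\bar\Phi(\beta)$. These neurons contribute at most $2Ke^{-u}$ in total.

*Neurons with $b_r>\beta$.* Suppose first that $\beta^2=2\log m+3u$. The probability that any of these neurons is active is at most $me^{-\beta^2/2}\le e^{-u}$.

Otherwise $\beta^2=4\sqrt{du}+3u$. By Fact D.2,
$$\|y\|_2^2\le d+2\sqrt{du}+2u$$
except with probability $e^{-u}$. If this bound holds and $r$ is active, then the component of $y$ orthogonal to $w_r$ has squared norm less than
$$d-u-2\sqrt{du}\le(d-1)-2\sqrt{(d-1)u}.$$
The event that the orthogonal component is this short has probability at most $e^{-u}$ and is independent of $\langle w_r,y\rangle$. A union bound gives total probability at most $e^{-u}+Ke^{-u}\le2Ke^{-u}$. $\square$

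### A.4 Proofs of the densification results

*Proof of Theorem 3.1.* Apply Lemma A.3 with $u=30\ell$. The number of copies in Lemma A.2 satisfies $N\le5\varepsilon^{-2}(32\beta^2u)^k$. Since $\beta^2\le7du$, the condition $4N\eta\le\varepsilon^2$ follows from
$$80K\varepsilon^{-4}(224\,du^2)^k\le e^u.$$
Using $k\le\ell$ and $k\log\ell\le2\ell$, the logarithm of the left side is at most $26\ell$, so this holds. Finally $\beta^2\le C\Lambda$, and the width is at most $32NK\le\varepsilon^{-2}K(C\Lambda\ell)^k$. $\square$

*Proof of Corollary 3.2.* We may assume $K\le m$. Take $k=\lceil\varepsilon^{-2}\rceil$, so that $\ell$ and $\Lambda$ are at most $C_\varepsilon\log(2md)$. By (1), $\|P_{>k}F\|\le\varepsilon$. Also $\|f\|\le1+\|f-F\|$. Clipping does not increase the error on $\Omega$, and $\Omega^c$ contributes at most $2\varepsilon$. $\square$

*Proof of Theorem 3.3.* Put
$$u=30k\log\frac{2kmL}{\varepsilon\tau},\qquad s^2=\frac{\tau^2}{2L^2u}.$$
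For $|t|\le s$, keep neuron $r$ if $\mathbb P_x[(h_r)_{t,z}(x)>-\tau]>1/2$. By Markov's inequality, at most $2K_\tau$ neurons are kept in expectation.

For a deleted neuron, $(h_r)_{t,z}$ is $sL$-Lipschitz and is at most $-\tau$ with probability at least $1/2$. By Fact D.3, it is positive with probability at most $e^{-u}$. Thus $f$ is $(s,2K_\tau,me^{-u})$-prunable.

Now $N\le5\varepsilon^{-2}(8L^2u/\tau^2)^k$, and the choice of $u$ gives $4Nme^{-u}\le\varepsilon^2$ as above. Apply Lemma A.2. $\square$

## Appendix B: The Trade-off between Width and Activity

In this appendix, constants depend only on $k$ and the accuracy, and $d$ is large. Put
$$D=\dim\mathcal H_k\ge d^k/k!,\qquad \Gamma=\min\{\log m,\sqrt d\}\ge k\log d.$$

### B.1 Lower bound

**Lemma B.1.** *For each $\varepsilon_1\in(0,1)$ there are $\eta,c>0$ such that the following holds with probability $1-o(1)$ over $F$. If a network $g$ satisfies $\|(g-F)\mathbf 1_\Omega\|\le\varepsilon_1$ with $\gamma(\Omega)\ge1-\eta^2$, then its width is at least $cd^{k-1}/\log d$.*

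*Proof.* Put $\kappa=(1-\varepsilon_1)/4$, $M=3^k/\kappa$ and $\eta=\kappa/(2M)$. Let a bar denote clipping to $[-M,M]$. Fact D.4 gives $\|F-\bar F\|\le3^k/M=\kappa$, so
$$\|\bar g-F\|\le\varepsilon_1+2M\eta+\kappa=1-2\kappa.$$

By Fact D.5, the clipped networks of width at most $W$ have a $\kappa$-net of size $\exp(CWd\log(2Wd))$. If $g$ has width at most $W$, then $F$ lies within $1-\kappa$ of a net point $h$. It then also lies within $1-\kappa$ of $P_kh$. This forces $P_kh\ne0$ and
$$\big\langle F,\;P_kh/\|P_kh\|\big\rangle\ge\sqrt{1-(1-\kappa)^2}\ge\sqrt\kappa.$$
For fixed $h$, this has probability at most $e^{-\kappa D/2}$ by Fact D.3. Take a union bound with $W=\lfloor cd^{k-1}/\log d\rfloor$ and $c$ small. $\square$

*Proof of the lower bound in Theorem 3.5.* Work on the event of Lemma B.1 with $\varepsilon_1=(1+\varepsilon)/2$. Let $f$ have width at most $m$ and $\|f-F\|\le\varepsilon$. By Cauchy–Schwarz and Fact D.4,
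$$1-\varepsilon^2\le\mathbb E\big[F^2\mathbf 1_{f\ne0}\big]\le3^k\sqrt{\mathrm{act}(f)}.$$
Hence $K=\max\{1,\mathrm{act}(f)\}$ is at most $C\,\mathrm{act}(f)$. We may assume $K\le d^k$, since otherwise there is nothing to prove.

Apply Theorem 3.1 with accuracy $\min\{\eta,(1-\varepsilon)/4\}$. Since $\|f\|\le2$ and $P_{>k}F=0$, the resulting network meets the hypothesis of Lemma B.1. Moreover $\ell\le C\log d$ and $\Lambda\le C\Gamma\sqrt{\log d}$. Comparing widths gives
$$CK\,\Gamma^k(\log d)^{3k/2}\ge cd^{k-1}/\log d.\qquad\square$$

### B.2 Upper bound

Define the symmetric Hermite tensors $H_i(x)$ by
$$e_\xi(x)=\exp\big(\langle\xi,x\rangle-\|\xi\|_2^2/2\big)=\sum_{i\ge0}\frac{\langle\xi^{\otimes i},H_i(x)\rangle}{i!}.$$
Then $\langle P_ie_\xi,P_ie_{\xi'}\rangle=\langle\xi,\xi'\rangle^i/i!$. We have $F=\langle T,H_k\rangle/\sqrt{k!}$, where $T$ is uniform among symmetric tensors of Frobenius norm one.

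With probability $1-o(1)$,
$$\sup_{\|v_1\|_2=\dots=\|v_k\|_2=1}|T(v_1,\dots,v_k)|\le Cd^{-(k-1)/2}.\tag{4}$$
Indeed, the supremum is at most twice the maximum over a product of $1/(2k)$-nets. This product has at most $(5k)^{kd}$ elements. At each element, the absolute value exceeds $t$ with probability at most $2e^{-Dt^2/2}$. Take $t=C\sqrt{d/D}$.

From now on, fix $T$ satisfying (4). All estimates below are uniform in $m\ge d^k$.

**Step 1: a spread-out decomposition of $T$.** Let $v_1,\dots,v_{k-1}$ be independent and uniform on $S^{d-1}$, and put
$$v_k=d^{(k-1)/2}\,T(v_1,\dots,v_{k-1},\cdot).$$
Then $\mathbb E[v_1\otimes\dots\otimes v_k]=d^{-(k-1)/2}T$. Take independent uniform signs $\epsilon_1,\dots,\epsilon_k$, and set $v=\sum_a\epsilon_av_a$ and $\chi=\prod_a\epsilon_a$. Averaging $\chi v^{\otimes k}$ over the signs leaves only the terms containing each $v_a$ once. Therefore
$$\mathbb E\big[\chi\,v^{\otimes k}\big]=k!\,d^{-(k-1)/2}\,T.\tag{5}$$

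By (4), $\|v\|_2\le C_0$ for a constant $C_0\ge1$. For an independent copy $v'$ of $v$, we also have
$$\mathbb E\exp\big(\sqrt d\,|\langle v,v'\rangle|\big)\le C.\tag{6}$$
To see this, condition on $v'$. For $a<k$, the variable $\langle v_a,v'\rangle$ is the inner product of a uniform unit vector with a vector of bounded norm. By (4), the same is true of $\langle v_k,v'\rangle$ as a function of $v_1$, given $v_2,\dots,v_{k-1}$. Now apply Fact D.3 and Hölder's inequality.

**Step 2: approximation by exponentials.** Put
$$a_0=\frac{\sqrt\Gamma}{32k},\qquad\lambda=\frac{a_0}{C_0},\qquad\alpha=\sqrt{k!}\,\lambda^kd^{-(k-1)/2}.$$
For large $d$ we have $1\le\lambda^2\le\Gamma/2$. Let $q=12k$ if $\log m\le d^{1/4}$, and $q=\lceil3k\log_2d\rceil$ otherwise. In both cases $(\lambda^2/\sqrt d)^q\le d^{-3k}$.

For a polynomial $R$ of degree at most $q$, Markov's polynomial inequality states that $\sup_{[-1,1]}|R'|\le q^2\sup_{[-1,1]}|R|$. So the coefficient of $t^k$ in $R$ is at most $q^{2k}\sup_{[-1,1]}|R|$ in absolute value. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ with total variation at most $q^{2k}$ and
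$$\int t^i\,d\nu(t)=\mathbf 1[i=k]\qquad(0\le i\le q).$$
Define
$$G=\frac1\alpha\,\mathbb E\Big[\chi\int e_{t\lambda v}\,d\nu(t)\Big],\qquad V=\frac{q^{2k}}\alpha.$$
By (5), $P_kG=F$. The other components of $G$ of degree at most $q$ vanish. By (6),
$$\|G-F\|^2\le V^2\sum_{i>q}\frac{\mathbb E|\lambda^2\langle v,v'\rangle|^i}{i!}\le CV^2\big(\lambda^2/\sqrt d\big)^q=o(1).$$

**Step 3: from exponentials to neurons.** Each $e_{t\lambda v}(x)$ has the form $\phi_a(\langle w,x\rangle)$, where $w$ is a unit vector, $|a|\le a_0$ and $\phi_a(y)=e^{ay-a^2/2}$. Taylor's formula gives
$$\phi_a(y)=\phi_a(0)+\phi_a'(0)y+\int_0^\infty\big[\phi_a''(b)\,\sigma(y-b)+\phi_a''(-b)\,\sigma(-y-b)\big]\,db.$$
Truncate the integral at $b_0=8\sqrt\Gamma\ge8a_0$. The discarded part is at most $a_0^2y^2e^{a_0|y|}\mathbf 1[|y|>b_0]$, and its Gaussian $L^2$ norm is at most
$$Ca_0^2e^{-b_0^2/16}\le C\sqrt d\,d^{-4k}=o(1/V).$$

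Consequently $F$ is within $o(1)$ of an affine function plus
$$G_0(x)=\int\sigma(\langle w,x\rangle-b)\,d\mu(w,b),$$
where $\mu$ is a signed measure on $S^{d-1}\times[0,b_0]$. The $b$-marginal of $|\mu|$ is dominated by a mixture, of total weight at most $V$, of the densities $\phi_a''(b)+\phi_a''(-b)$ with $|a|\le a_0$.

Use Fact D.1 and the identity $\phi_a''(b)\varphi(b)=a^2\varphi(b-a)$ to get
$$\int\frac{\bar\Phi(b)}{1+b}\,d|\mu|\le2V\sup_a\int_{\mathbb R}\frac{a^2\,\varphi(b-a)}{(1+|b|)^2}\,db\le CV.\tag{7}$$
For the last step, split the integral at $|b|=|a|/2$. The two parts are at most $4$ and $2a^2\bar\Phi(|a|/2)$. We also have
$$\int d|\mu|\le2Va_0^2b_0\,e^{a_0b_0}\le CV\,\Gamma^{3/2}m^{1/(4k)}.\tag{8}$$

**Step 4: sampling.** Put $R=C_1V/\varepsilon^2$ for a large constant $C_1$. Draw a Poisson process of pairs $(w,b)$ with intensity $R(1+b)^{-1}d|\mu|$. Give each pair the output weight $\pm(1+b)/R$, with the sign of $d\mu/d|\mu|$.

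The resulting network $f_0$ has mean $G_0$. By Fact D.1 and (7),
$$\mathbb E\|f_0-G_0\|^2=\frac1R\int(1+b)\,\|\sigma(\langle w,\cdot\rangle-b)\|^2\,d|\mu|\le\frac{CV}R\le\frac{\varepsilon^2}{16}.$$
By (7), its expected activity is at most
$$CRV\le Cq^{4k}d^{k-1}/\Gamma^k.$$
By (8), $k\ge2$ and $d^{k-1}\le m^{1-1/k}$, its expected width is at most
$$Cq^{4k}d^{k-1}\Gamma^{3/2-k}m^{1/(4k)}\le Cq^{4k}m^{1-3/(4k)}=o(m).$$

By Markov's inequality, some realization has squared error, activity and width each at most four times these bounds. The affine function needs three more neurons, of total activity at most $2\le2d^{k-1}/\Gamma^k$. The final network has width at most $m$, error at most $\varepsilon/2+o(1)$, and activity at most $Cq^{4k}d^{k-1}/\Gamma^k$. This completes the proof of Theorem 3.5. $\square$

## Appendix C: Generalization

We prove Theorem 3.6. Constants depend only on $J$. The assumption on $p$ gives $B^2=\Theta(\log d)$.

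### C.1 Spectrum of the truncated kernel

The normalized Hermite coefficients of $\mathbf 1[\,\cdot\ge B]$ are $c_0=p$ and $c_i=\varphi(B)\mathrm{He}_{i-1}(B)/\sqrt{i!}$ for $i\ge1$. Hence
$$\mathsf k(t)=(1+t)\sum_ic_i^2t^i=\sum_i\kappa_it^i,\qquad\kappa_i\ge0,\qquad\sum_i\kappa_i=2p.$$
Since $\varphi(B)=(1+o(1))pB$, we have $\kappa_i=(1+o(1))p^2B^{2i}/i!$ for each fixed $i$.

Put $q=\lceil9J\rceil$, $\mathsf k_q(t)=\sum_{i\le q}\kappa_it^i$ and $\zeta=2p-\mathsf k_q(1)$. Then
$$\zeta=(2-o(1))p,\qquad \omega:=\mathsf k_q(1)/\zeta\le CpB^{2q}\le d^{-1/(2J)}.$$

By the Funk–Hecke formula, the kernel $\langle x,x'\rangle^i$ acts on degree-$k$ spherical harmonics with eigenvalue
$$\frac{i!}{2^jj!\prod_{a=0}^{k+j-1}(d+2a)}\qquad\text{if }i=k+2j\text{ for an integer }j\ge0,$$
and with eigenvalue zero otherwise. Since $B^4/d\to0$, the eigenvalue of $\mathsf k_q$ in degree $k\le q$ is
$$\mu_k=(1+o(1))\,p^2B^{2k}/d^k=(1+o(1))\,\zeta/n_k.\tag{9}$$

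### C.2 Reduction to ridge regression

By Fact D.3, with probability $1-o(1)$ we have $|\langle x_i,x_j\rangle|\le d^{-1/3}$ for all $i\ne j$. Let $H_q$ be the Gram matrix of $\mathsf k_q$. On this event,
$$\|H^\infty-H_q-\zeta I\|_2\le2pn\,d^{-q/3}=o(p).$$
In particular, both $H^\infty$ and $H_q+\zeta I$ are at least $pI$.

Put $a=(H^\infty)^{-1}y$ and $a'=(H_q+\zeta I)^{-1}y$. Then
$$\|a\|_1\le n/p,\qquad\|a-a'\|_1\le2n^2d^{-q/3}/p.$$
Each function $(\mathsf k-\mathsf k_q)(\langle\cdot,x_i\rangle)$ has norm at most $Cp\,d^{-q/2}$, and $|\mathsf k_q|\le2p$ on $[-1,1]$. So the ridge estimator $\hat f_q=\sum_ia_i'\,\mathsf k_q(\langle\cdot,x_i\rangle)$ satisfies
$$\|\hat f-\hat f_q\|\le Cn\,d^{-q/2}+4n^2d^{-q/3}=o(1).$$

### C.3 Concentration of the ridge estimator

Write $\mathsf k_q(\langle x,x'\rangle)=\langle\psi(x),\psi(x')\rangle$, where $\psi$ has at most $d^{q+1}$ coordinates. Put
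$$\lambda=\frac\zeta n,\qquad S=\mathbb E[\psi\psi^\top]+\lambda I,\qquad\hat S=\frac1n\sum_i\psi(x_i)\psi(x_i)^\top+\lambda I.$$
The population ridge solution is $\theta_*=S^{-1}\mathbb E[y\psi]$, and it computes
$$f_*=\sum_{k\le q}\frac{n\mu_k}{n\mu_k+\zeta}F_k.$$
Comparing its regularized risk with that of zero gives $\mathbb E(y-f_*(x))^2\le1$.

The coefficient vector $\hat\theta$ of $\hat f_q$ satisfies $\hat\theta-\theta_*=\hat S^{-1}\xi$, where
$$\xi=\frac1n\sum_i\big(y_i-f_*(x_i)\big)\psi(x_i)-\lambda\theta_*$$
has mean zero. Since $\|S^{-1/2}\psi(x)\|_2^2\le\mathsf k_q(1)/\lambda=n\omega$, we get $\mathbb E\|S^{-1/2}\xi\|_2^2\le\omega$.

The matrix $S^{-1/2}\hat SS^{-1/2}$ has mean $I$. After splitting its deterministic term into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $\omega$. By Fact D.6, $\hat S\succeq S/2$ with probability at least $1-d^{q+1}e^{-1/(8\omega)}=1-o(1)$. On that event,
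$$\|\hat f_q-f_*\|\le\|S^{1/2}\hat S^{-1}\xi\|_2\le2\|S^{-1/2}\xi\|_2,$$
which tends to zero in probability.

By (9), the coefficients of $f_*$ differ from $n/(n+n_k)$ by $o(1)$ for $k\le q$. For $k>q$, we have $n/n_k\le n(B^2/d)^q=o(1)$ uniformly. Since the $F_k$ are orthogonal and $\|F\|\le1$, the theorem follows. $\square$

## Appendix D: Probability

**Fact D.1 (Gaussian tails).** For $b\ge0$ and a standard Gaussian $Z$,
$$\frac{\varphi(b)}{1+b}\le\bar\Phi(b)\le\min\Big\{\frac{2\varphi(b)}{1+b},\,e^{-b^2/2}\Big\},\qquad\mathbb E\,\sigma(Z-b)^2\le\frac{C\,\bar\Phi(b)}{(1+b)^2}.$$

**Fact D.2 (Chi-square tails [20]).** For $X\sim\chi^2_d$ and $u>0$, each of the events $X>d+2\sqrt{du}+2u$ and $X<d-2\sqrt{du}$ has probability at most $e^{-u}$.

**Fact D.3 (Concentration).** Let $t\ge0$. If $h$ is $L$-Lipschitz and $\gamma(h\le a)\ge1/2$, then $\gamma(h>a+t)\le e^{-t^2/(2L^2)}$. If $v$ is uniform on $S^{D-1}$ and $w$ is a unit vector, then
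$$\mathbb E\,e^{t\langle v,w\rangle}\le e^{t^2/(2D)},\qquad \mathbb P[\langle v,w\rangle\ge t]\le e^{-Dt^2/2}.$$

**Fact D.4 (Hypercontractivity).** A polynomial $F$ of degree at most $k$ satisfies $\mathbb E_\gamma F^4\le9^k\|F\|^4$.

**Fact D.5 (Covering numbers [5, 13]).** One-hidden-layer ReLU networks of width at most $W$ on $\mathbb R^d$ have pseudo-dimension $O(Wd\log(2Wd))$, and clipping does not increase it. Consequently, for $0<\kappa\le M$, their clippings to $[-M,M]$ have a $\kappa$-net in $L^2(\gamma)$ of size at most $(CM/\kappa)^{CWd\log(2Wd)}$.

**Fact D.6 (Matrix Chernoff bound [26]).** Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq\omega I$ and $\sum_i\mathbb EX_i=I$. Then
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac12\Big]\le De^{-1/(8\omega)}.$$
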